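# Partial Optimal Transport on the Circle Has $\Theta(1+|n-m|)$ Simultaneous Cuts on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial optimal transport between $n$ sources and $m$ targets on a circle is a family of problems, one for each transported cardinality. Kolouri (2026) proved that one of the $N=n+m$ support gaps is an optimal cut for the whole family, and found such *simultaneous cuts* to be plentiful in experiments. We ask how many there are when the atoms are independent and uniform. The expected number has order $1+|n-m|$, however large $N$ is, and we give its asymptotics uniformly in $n$ and $m$. For fixed $|n-m|$, the number converges in law to a sum of $|n-m|+2$ independent copies of one random variable. When $n=m$, order $\sqrt N$ gaps are optimal at full mass, but only $O(1)$ are optimal at every mass. These form two microscopic clusters, and with probability tending to $1/4$ there are exactly two of them. Consequently, cutting at the first full-mass optimum, or at a random one, gives an inexact profile with probability tending to one. The proofs rest on a deterministic description of all simultaneous cuts.

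## 1 Introduction

Partial optimal transport matches a prescribed part of two measures. For empirical measures its natural output is the *profile*, the minimum cost of matching $k$ pairs as a function of $k$. On the line, the PAWL algorithm of Chapel and Tavenard (2025) computes the profile in $O(N\log N)$ time.

On the circle, each cardinality becomes a line problem after a suitable cut, and the suitable cuts depend on $k$. Kolouri (2026) showed that some cut works for every $k$. His algorithm, PAWC, constructs one in $O(N\log N)$ time.

Existence leaves open how special this cut is. In that paper's experiments, the median number of simultaneous cuts lies between $0.17N$ and $0.92N$, depending on the instance family. The first cut that is optimal at full mass is simultaneous on $86.5\%$ of the instances. The paper concludes that simultaneous cuts are common on random data. The experiments pool equal and unequal sample sizes, however, and do not follow the count as $N$ grows. We ask: *how many simultaneous cuts do two large random samples have?*

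**Contributions.** We characterise simultaneous cuts by a test that does not mention the transported mass (Theorem 1). For uniform samples we determine the asymptotic mean of their number (Theorem 2) and its limit law at fixed $|n-m|$ (Theorem 3). They make up a positive fraction of the gaps only when $|n-m|$ is proportional to $N$. For equal sample sizes they are rare even among the full-mass optima (Theorem 4).

## 2 Background

### 2.1 Cuts and flows

Place $n$ sources and $m$ targets on a circle of circumference $L$. By symmetry take $n\ge m$, and write $N=n+m$, $d=n-m$ and $K=m$. A *gap* is an open arc between consecutive atoms.

**Assumption 1 (Standing assumptions).** *Atoms have unit mass, the ground cost is geodesic distance, and the gap lengths are linearly independent over $\mathbb Q$.*

Let $C_k^\circ$ be the minimum cost of $k$ pairs. Let $C^{\rm line}_{k,\theta}$ be the same minimum after cutting in the gap $\theta$. Put
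$$
\Theta_k=\{\theta: C^{\rm line}_{k,\theta}=C_k^\circ\},\qquad \Theta_\cap=\bigcap_{k=0}^K\Theta_k .
$$
We study $X_{n,m}=|\Theta_\cap|$ for independent uniform atoms, which satisfy Assumption 1 almost surely.

A *$k$-flow* is an integer function $f$ on the gaps which, read clockwise, jumps by $+1$ at $k$ sources, by $-1$ at $k$ targets, and nowhere else. Those atoms are *active*. The cost $C_k^\circ$ is the minimum of $\int|f|$ over $k$-flows, and $C^{\rm line}_{k,\theta}$ is the minimum subject to $f(\theta)=0$.

We use the greedy theorem of Kolouri (2026, Theorem 3) in the following form. A *cell* is an arc between consecutive inactive atoms, and it is a *candidate* if they have opposite types. Activating a candidate adds $+1$ to the flow on it if it begins with a source, and $-1$ otherwise. Its *marginal* is the resulting change in $\int|f|$. Starting from $f_0=0$ and always activating the candidate of least marginal gives an optimal $k$-flow $f_k$ for every $k$.

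By Assumption 1, all optimal $k$-flows have the same absolute value. Hence
$$
\theta\in\Theta_k\iff f_k(\theta)=0. \tag{1}
$$
In particular, $\Theta_\cap$ is the set of gaps that PAWC never uses.

Lift the configuration periodically to $\mathbb R$. The *height* $H$ is the integer step function that jumps by $+1$ at sources and by $-1$ at targets. It is defined up to a constant and satisfies $H(t+L)=H(t)+d$. When $d=0$, the set $\Theta_K$ consists of the gaps at the length-weighted median of $H$ (Delon et al., 2010; Rabin et al., 2011).

### 2.2 Optimal cuts and random matchings

Karp and Li (1975) and Aggarwal et al. (1995) solve assignment on the line and circle by treating each height separately. Angrick et al. (2026) compute all partial $p$-Wasserstein matchings on the line. Bigot and Fredes (2026) study optimal spanning trees, the graph analogue of cuts, for balanced transport. For random points, Boniolo et al. (2014) describe balanced matchings through the Brownian bridge. Zhai et al. (2024) split an unbalanced line matching into balanced segments and approximate their sizes. We know of no earlier bound on the number of simultaneous cuts beyond the existence argument of Kolouri (2026).

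Our criterion uses two classical devices. One is the reduction of an $L^1$ problem to its level sets, as in Chan and Esedoglu (2005). The other is the erasure of the smallest oscillations of a path (Neveu and Pitman, 1989; Fisher et al., 1998).

**Why one mass is not all masses.** For $n=m$, counting $\Theta_K$ means counting the visits of a random walk to one level. Membership in $\Theta_\cap$ imposes conditions at every length scale. The answer also depends on the randomness: $n$ well-separated tight pairs have $N/2$ simultaneous cuts.

## 3 Structure of simultaneous cuts

### 3.1 Rises and falls: one test for all cardinalities

For a half-integer $h$, let
$$
Z_h(t)=\int_0^t\operatorname{sign}(H(s)-h)\,ds,\qquad Z^+=Z_{-1/2},\qquad Z^-=Z_{1/2}.
$$
On gaps of height zero, $Z^+$ increases and $Z^-$ decreases. Elsewhere their slopes agree, so $Z^+-Z^-$ is nondecreasing.

An interval $[p,q]$ is a *rise* of a function $Z$ if $Z(p)<Z(t)<Z(q)$ for all $p<t<q$. It is a *fall* if it is a rise of $-Z$. Its *amplitude* is $|Z(q)-Z(p)|$. An *obstruction* is a rise of $Z^-$ or a fall of $Z^+$.

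**Theorem 1 (Cut criterion; proved in Appendix B).** *Lift a gap $\theta$ to $\mathbb R$ and normalise $H(\theta)=0$. Then $\theta\in\Theta_\cap$ if and only if $\theta$ lies in no obstruction.*

### 3.2 Blocks: one for each unmatched atom

A *word* is a finite alternating sequence of atoms and gaps, with heights measured from zero at its left end. It is *balanced* if it has equally many sources and targets.

**Definition 1 (Blocks).** A *source block* is a balanced word that begins and ends with a gap, on which $Z^+$ has its strict minimum at the left end and $Z^-$ has its strict minimum at the right end. Exchanging the two types gives a *target block*. A gap of a block is *clear* if it has height zero and lies in no obstruction contained in the block.

**Proposition 1 (Block decomposition; proved in Appendix C).** *If $d\ge1$, there is exactly one set of $d$ sources whose removal leaves $d$ source blocks. It consists of the sources that are never activated, and $\Theta_\cap$ is the set of clear gaps of these blocks.*

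This suggests a canonical random block. Draw its number of pairs $J$ from the Catalan law
$$
\pi_j=\frac1{j+1}\binom{2j}{j}2^{-2j-1},\qquad \sum_{j\ge0}\pi_jz^j=\frac1{1+\sqrt{1-z}}. \tag{2}
$$
Given $J=j$, sample $j+1$ sources and $j$ targets and remove the unmatched source. Let $\xi$ be the number of clear gaps of the resulting block. Thus, given $J=j$, the variable $\xi$ has the law of $X_{j+1,j}$. The end gaps of a block are always clear, so $\mathbb P(\xi=1)=\pi_0=1/2$.

## 4 Counting simultaneous cuts: $|n-m|+2$ independent blocks

**Theorem 2 (Mean number of cuts; proved in Appendices E and F).** *We have $\mathbb E\xi<\infty$. As $N\to\infty$, uniformly in $n$ and $m$,*
$$
\mathbb E X_{n,m}=(1+o(1))\,(d+2)\,\kappa(d/N),\qquad \kappa(\delta)=(1+\delta)\,\mathbb E\big[\xi\,(1-\delta^2)^J\big].
$$
*The function $\kappa$ is continuous on $[0,1]$ and at least $1$. In particular, $\mathbb EX_{n,m}=\Theta(1+|n-m|)$.*

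**Theorem 3 (Limit law; proved in Appendix F).** *Fix $d\ge0$, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. As $m\to\infty$,*
$$
X_{m+d,m}\ \Longrightarrow\ \xi_1+\dots+\xi_{d+2}.
$$
*Hence $\mathbb P(X_{m+d,m}<d+2)\to0$ and $\mathbb P(X_{m+d,m}=d+2)\to2^{-d-2}$.*

*For $d=0$, the simultaneous cuts lie in two arcs containing a tight number of atoms. The distance between these arcs, divided by $L$, is bounded away from zero in probability.*

The term $+2$ has a geometric meaning. For $d=0$, almost all of the circle is covered by one long rise and one long fall, with a small block at each junction. For fixed $d\ge1$, one of the $d$ blocks of Proposition 1 is macroscopic. It contains a long rise and a long fall, which leave three small blocks.

## 5 Full-mass cuts: order $\sqrt N$ candidates

**Theorem 4 (Failure of full-mass rules; proved in Appendix G).** *Let $n=m$. There is a constant $C$ such that*
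$$
\mathbb E|\Theta_K|\le C\sqrt N,\qquad \mathbb P\big(|\Theta_K|\le\eta\sqrt N\big)\le C\eta^3\quad(0<\eta\le1).
$$
*Hence $|\Theta_\cap|/|\Theta_K|$ has order $N^{-1/2}$ in probability. A uniformly chosen element of $\Theta_K$ is a simultaneous cut with probability tending to zero. The same holds for the first element of $\Theta_K$ after a fixed origin.*

The last rule is the one for which Kolouri (2026) measures a failure rate of $27.3\%$ on instances with $n=m$. On uniform samples, its failure rate tends to $100\%$.

## 6 Discussion

On uniform data the simultaneous cut theorem has almost no slack. Each unmatched atom supplies boundedly many cuts on average, and the rest of the circle supplies boundedly many more.

The results have three limitations. They use the uniform law, unit masses and the $W_1$ cost. The constant $\mathbb E\xi$ is given by a convergent series, for which we have no closed form, and we prove no rate of convergence. Finally, Theorem 4 concerns exactness and does not say that a wrong cut causes a large error.

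## Appendix overview

Appendix A applies the criterion to one instance. Appendices B and C prove the structural results, and Appendix D collects random-walk estimates. Appendix E bounds the mean for $d\in\{0,1\}$. Appendix F derives the limit law and the general mean. Appendix G treats the full-mass rules. Positive constants $C,c$ may change from line to line.

## A A worked example

Take the instance traced in Kolouri (2026), with $L=12$, sources $0.4,4.1,4.5,8.0$ and targets $1.6,5.0,5.4,11.4$. Clockwise from $0.4$, the gaps are as follows.

| length | 1.2 | 2.5 | 0.4 | 0.5 | 0.4 | 2.6 | 3.4 | 1.0 |
|---|---|---|---|---|---|---|---|---|
| height | 1 | 0 | 1 | 2 | 1 | 0 | 1 | 0 |

The median is $0$, so $\Theta_K$ has three gaps. The function $Z^+$ has no falls. The monotone pieces of $Z^-$ have increments $+1.2,-2.5,+1.3,-2.6,+3.4,-1.0$, repeated periodically.

The gap of length $1.0$ lies in the rise $+3.4,-1.0,+1.2$. After the gap of length $2.5$, the function regains at most $2.3$. On any interval ending at the start of the gap of length $2.6$, it gains at most $2.4$. Neither of these two gaps lies in a rise, so they form $\Theta_\cap$. This agrees with the run in that paper.

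## B Legs and the cut criterion

On $\mathbb R$, let $g_k=H-f_k$. This function is constant on cells and jumps like $H$ at inactive atoms. For a half-integer $h$, the *upper legs* at level $h$ are the maximal intervals on which $g_k>h$. The *lower legs* are those on which $g_k<h$.

We allow unbounded rises and falls here, requiring $Z_h$ to have the appropriate infinite limit at each infinite end. Let $\lambda_k$ be the largest marginal selected in the first $k$ steps, with $\lambda_0=0$.

**Lemma 1 (Legs).** *For every $k$ and $h$:*

1. *Every upper leg is a rise of $Z_h$, within which $Z_h$ never loses more than $\lambda_k$. Every lower leg is a fall, within which $Z_h$ never gains more than $\lambda_k$.*
2. *Every bounded upper leg contains a candidate that begins with a source and has marginal at most the amplitude of the leg. The same holds for lower legs and targets.*

*Proof.* We first derive (2) from (1). In a bounded upper leg, take a cell on which $g_k$ has its maximum $i>h$. It runs from a source to a target. Its marginal is
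$$
\int(|f_k+1|-|f_k|)=\int\operatorname{sign}\big(H-i+\tfrac12\big).
$$
This is at most the increment of $Z_h$ over the cell, and so at most the amplitude of the leg. Lower legs are symmetric.

We prove (1) by induction. At $k=0$ the legs are the intervals of monotonicity of $Z_h$. Suppose, by symmetry, that the next selected cell begins with a source, and let $\lambda$ be its marginal. Each lift of this cell is an entire upper leg of amplitude $\lambda$ at some level. The update merges it with its two neighbours into one lower leg and changes no other leg.

Each neighbour is unbounded or, by (2), contains a different candidate. The greedy choice and Assumption 1 show that its amplitude exceeds $\lambda$. A rise between two falls of larger amplitude forms a fall with them. Within that fall the function gains at most $\max(\lambda_k,\lambda)$.

If $d>0$, different lifts lie at different levels. If $d=0$, the merged triples are disjoint unless the lifts are the only upper legs at their level. In that case the whole line becomes a lower leg. Then $Z_h$ has negative increment per period, and the same bound on gains holds. ∎

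*Proof of Theorem 1.* Suppose $\theta\notin\Theta_\cap$. By equation (1), $g_k(\theta)\ne0$ for some $k$. Then $\theta$ lies in an upper leg at level $1/2$ or a lower leg at level $-1/2$. By Lemma 1, a bounded such leg is an obstruction. An unbounded one can be truncated, at passage times of distant levels, to an obstruction containing $\theta$.

Conversely, suppose $\theta$ lies in a rise $[p,q]$ of $Z^-$ of amplitude $\lambda$. Let $k$ be the first index at which no candidate has marginal below $\lambda$. Then $\lambda_k<\lambda$, and all bounded legs have amplitude at least $\lambda$. If $f_k(\theta)=0$, then $\theta$ lies in a lower leg $(s,t)$ at level $1/2$. Every relative position is impossible:

- If $s\le p$ and $q\le t$, the function gains $\lambda>\lambda_k$ within the leg.
- If $p<s$ and $t<q$, the leg has amplitude below $\lambda$.
- If $p<s<q\le t$, the rise gives $Z^-(s)<Z^-(q)$ and the fall gives the reverse.
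- If $s\le p<t<q$, the same contradiction arises at $p$ and $t$.

Hence $f_k(\theta)\neq0$. Falls of $Z^+$ are symmetric. ∎

## C Blocks and their weights

Call $p$ a *future minimum* of $Z$ if $Z(t)\ge Z(p)$ for all $t\ge p$. Define past minima, future maxima and past maxima likewise. We use the following fact repeatedly.

> (∗) An interior point of a fall is neither a future minimum nor a past maximum. An interior point of a rise is neither a past minimum nor a future maximum.

An obstruction containing a gap of height zero extends strictly beyond both ends of that gap, because the slope on the gap has the wrong sign. So the end gaps of a block are clear.

*Proof of Proposition 1.* The function $g_K$ is nondecreasing, with unit jumps at the sources never activated. By Lemma 1, the source at which it crosses $h$ is the strict global minimiser of $Z_h$. This description of the unmatched atoms goes back to Karp and Li (1975).

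Consider a final cell $[p,q]$, and normalise $g_K=0$ on it. Then $p$ minimises $Z^+$ and $q$ minimises $Z^-$. Both end gaps therefore have height zero, and the cell is a source block.

For uniqueness, take any decomposition into source blocks, and number the lifted blocks by the height of their end gaps. On block $i\ge0$, the increments of $Z^+$ dominate those of $Z_{i-1/2}$, so $Z^+$ is smallest at the left end. On block $i<0$, they are dominated by those of $Z_{i+1/2}$, so $Z^+$ is smallest at the right end. The source between blocks $-1$ and $0$ is thus the global minimiser of $Z^+$. The same argument identifies every separating source.

Finally, return to the cell $[p,q]$. By equation (1), only its gaps of height zero lie in $\Theta_K$. Since $Z^+-Z^-$ is nondecreasing, both $p$ and $q$ are future minima of $Z^+$ and past minima of $Z^-$. By (∗), an obstruction containing a gap of the block stays inside the block. Theorem 1 completes the proof. ∎

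The sets $\Theta_k$ are invariant under rotation and scaling. From now on we therefore take the types in uniformly random order and the gap lengths independent and exponential with mean one.

Define the *weight* of a set of words by giving each gap length the measure $\frac12e^{-t}dt$ and summing over types. Weight is multiplicative under concatenation. Circular configurations, taken modulo rotation, have total weight
$$
w_{n,m}=\frac1N\binom Nm2^{-N},
$$
and normalising this measure gives our model.

By Proposition 1, the source blocks with $j$ pairs have weight $w_{j+1,j}=\pi_j$. So weight is a probability measure on source blocks, namely the law of the random block of Section 3.2. For $d\ge1$, list the $d$ blocks of a configuration from a uniformly chosen one. They are then independent random blocks conditioned on having $m$ pairs in total, and
$$
\mathbb P(J_1+\dots+J_d=m)=d\,w_{n,m}. \tag{3}
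$$

## D Random-walk estimates

In the *free model*, the types are independent fair signs and the lengths are independent exponentials. Our model is the free model on a cycle with a root gap, conditioned on the signs summing to $d$. For $d\in\{0,1\}$ this event has probability of order $N^{-1/2}$. So for any property of gaps,
$$
\mathbb E\,\#\{\text{gaps with the property}\}\le CN^{3/2}\,\mathbb P_{\rm free}(\text{the root has it and the signs sum to }d). \tag{4}
$$

We use three standard facts.

**(a)** For a uniform $\pm1$ path with $t$ steps and sum $0$ or $1$, the largest number of gaps at one height has mean $O(\sqrt{t+1})$. So does the largest total length at one height.

Indeed, the cycle lemma reduces the first claim to Dyck paths. A Dyck path visits each height at most twice the width of its plane tree. That width has mean $O(\sqrt{t+1})$ (Addario-Berry et al., 2013). For lengths, a sum of $r$ exponentials exceeds $2r+x$ with probability at most $e^{-x/2}$, and a union bound over heights applies.

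**(b)** The probability $\varphi_u(s)$ that simple random walk from $u\ne0$ first hits $0$ at step $s$ is at most $C\min(s^{-1},|u|s^{-3/2})$. This follows from the hitting time theorem.

**(c)** For independent exponentials $\ell_1,\dots,\ell_M$ and an interval $I$,
$$
\sum_{s=1}^{M-1}\mathbb P\big(\ell_1+\dots+\ell_s-\ell_{s+1}-\dots-\ell_M\in I\big)\le |I|/2 .
$$
Indeed, given the total $\Gamma$, the partial sums are $M-1$ uniform points of $[0,\Gamma]$, and $\mathbb E[(M-1)/\Gamma]=1$.

Next start the free model at height $1$. Its successive sojourns in $\{H\ge1\}$ and $\{H\le0\}$ have lengths $\alpha_1,\beta_1,\alpha_2,\dots$. These are independent, with a common continuous law whose tail is $O(t^{-1/2})$. Call each pair $(\alpha_i,\beta_i)$ a *cycle*, and let $\tau$ be the first $r$ with $\sum_{i\le r}(\alpha_i-\beta_i)<0$.

**Lemma 2 (Survival).** *We have $\mathbb P(\tau>r)\le r^{-1/2}$ and $\mathbb P(Z^->0\text{ on }(0,\lambda])\le C\lambda^{-1/4}$.*

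*Proof.* For a walk with symmetric continuous steps, Sparre Andersen (1954) gives $\mathbb P(\tau>r)=\binom{2r}r4^{-r}$.

For the second bound take $\lambda\ge1$ and $r=\lceil\sqrt\lambda\rceil$. The event implies either $\tau>r$ or $\sum_{i\le\tau\wedge r}\min(\alpha_i+\beta_i,\lambda)\ge\lambda$. By Wald's identity this sum has mean at most $C\sqrt r\sqrt\lambda$. Markov's inequality finishes the proof. ∎

**Lemma 3 (Closing the circle at a median).** *Let $S_0=u,S_1,\dots,S_T$ be a simple random walk, with an independent exponential length at each index. Let $U_+,U_0,U_-$ be the total lengths at positive, zero and negative heights. For every $\varepsilon>0$, uniformly in integers $u,v$, real $z$, $\Delta\ge0$ and $T\ge1$,*
$$
\mathbb P\big(S_T=v,\ \min(U_+,U_-)\ge\varepsilon T,\ |U_+-U_--z|\le U_0+\Delta\big)\le \frac{C_\varepsilon}T\Big(1+\frac\Delta{\sqrt T}\Big).
$$

*Proof.* On this event the walk visits $0$. Split it at its first and last zeros. This gives outer pieces with $s$ and $s'$ gaps, and a bridge with $t=T-s-s'$ steps. Together with $S_T=v$, such a split has probability at most $C\varphi_u(s)\varphi_v(s')(t+1)^{-1/2}$, where $\varphi_0$ is the unit mass at $0$. Given the split, the three pieces are independent.

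*Long bridges: $t\ge\varepsilon T/4$.* We use the rotation argument behind the uniform law for occupation times (see Fitzsimmons and Getoor, 1995). Condition on the outer pieces and on the length $\Lambda$ of the bridge, and close the bridge into a circle. Its starting point is uniform on that circle. The intervals
$$
I_i=\big[\,|\{H<i\}|,\ |\{H\le i\}|\,\big]
$$
tile $[0,\Lambda]$, and the start has height $i$ with probability $|I_i|/\Lambda$. The last condition of the event says that this $I_i$ lies within $\Delta/2$ of a fixed point. By (a), its probability is at most
$$
\mathbb E\big[(\Delta+2\max_i|I_i|)/\Lambda\big]\le C(\Delta+\sqrt t)/t .
$$
Since $\varphi_u$ and $\varphi_v$ have mass one, these splits contribute at most the stated bound.

*Short bridges: $t<\varepsilon T/4$.* Up to probability $Ce^{-cT}$, the event forces the outer pieces to have opposite signs and $s,s'\ge\varepsilon T/4$. Then $\varphi_u(s)\varphi_v(s')\le C_\varepsilon T^{-2}$ by (b). Fix $t$, condition on the bridge, and sum over $s$ using (c). By (a), the total is at most
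$$
C_\varepsilon T^{-2}\sum_{t\le T}(t+1)^{-1/2}\big(\sqrt{t+1}+\Delta\big),
$$
which has the required order. ∎

## E A bounded mean for $d\in\{0,1\}$

Consider the two-sided free model, with the root gap at height zero. Its *$r$-window* consists of the root and the gaps read outward on each side. Reading stops on a side after $r^2$ gaps, or after $r$ gaps with $|H|\le1$, whichever comes first. Let $V_r$ be the event that the root lies in no obstruction contained in this window. By Theorem 1, the window of a simultaneous cut satisfies $V_r$.

### E.1 From a window to the circle

**Lemma 4 (Transfer).** *Let $d\in\{0,1\}$ and $1\le r^2\le N/20$. Let $\mathcal E$ be an event determined by the $r$-window. The expected number of gaps of $\Theta_K$ whose window satisfies $\mathcal E$ is at most $C\sqrt N\,\mathbb P(\mathcal E)+Ce^{-c\sqrt N}$.*

*Proof.* Measure heights over one clockwise turn from the root. If the root is in $\Theta_K$, then some $i\in\{0,d\}$ is a median of these heights. For $d=0$ this is the description in Section 2.1. For $d=1$, the root has height zero in the unique block, and Definition 1 makes zero a median of that block. Heights seen from the root exceed block heights by $0$ or $1$, which gives the claim.

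Fix $i$ and work in the free model on the cycle. Reveal the window and the two atoms bounding it, adding $d$ to the heights of its left half. What remains is a walk with $T\ge0.9N-2$ steps, and requiring the signs to sum to $d$ prescribes its endpoint.

Define $U_+,U_0,U_-$ for this walk relative to height $i$. The median condition reads $|U_+-U_--z|\le U_0+\Delta$, with $z$ and $\Delta$ determined by the window. Here $\Delta$ is at most a sum of $2r+1$ exponentials.

Except with probability $Ce^{-c\sqrt N}$, we have $\Delta\le\sqrt N$, $L\ge0.9N$ and $U_0\le0.1N$, and the window has length at most $0.2N$. The median condition then gives $U_\pm\ge0.15N$. By Lemma 3, the relevant probability is at most $C\,\mathbb P(\mathcal E)/N+Ce^{-c\sqrt N}$. Now apply (4). ∎

### E.2 Unobstructed gaps lie in stable blocks

A source block $[p,q]$ at height zero inside a longer word is *$\lambda$-stable* if
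$$
Z^+>Z^+(p)\ \text{ on }[p-\lambda,p),\qquad Z^->Z^-(q)\ \text{ on }(q,q+\lambda].
$$
These two intervals are its *flanks*. Stable target blocks are defined by exchanging types.

**Lemma 5 (Stable block).** *Let $I$ be an interval of whole gaps containing the root. Suppose that:*

- *$I$ begins and ends with stretches of length at least $4\lambda$ on which $H\neq0$;*
- *its gaps of height zero have total length at most $\lambda/2$;*
- *the root lies in no obstruction contained in $I$.*

*Then the root is a clear gap of a $\lambda$-stable block that lies in $I$ together with its flanks.*

*Proof.* Split $I$ into the monotone pieces of $Z^+$. While some piece has amplitude below $2\lambda$, merge the piece of least amplitude with its two neighbours. An end piece is never chosen. We obtain alternating rises and falls of amplitude at least $2\lambda$, within which every reversal is smaller than $2\lambda$. By hypothesis the root lies in a rise $[s,t]$.

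The function $Z^+-Z^-$ grows by at most $\lambda$ on $I$, so $Z^-(t)-Z^-(s)\ge\lambda$. Let $s'$ and $t'$ be the minimiser and maximiser of $Z^-$ on $[s,t]$. If $s'$ were left of the root and $t'$ right of it, then $[s',t']$ would be an obstruction. So either $s'$ is right of the root, or $t'$ is left of it.

Suppose $s'$ is right of the root. Since $Z^-(t)-Z^-(s')\ge\lambda$, we have $t\ge s'+\lambda$, and $Z^->Z^-(s')$ on $(s',s'+\lambda]$.

The point $s$ is not the left end of $I$. Otherwise the initial stretch would give $Z^+(s')-Z^+(s)>4\lambda-2\lambda$, and hence $Z^-(s')>Z^-(s)$. So $s$ is preceded by a fall of $Z^+$ of amplitude at least $2\lambda$.

Thus $s$ is a local minimum of $Z^+$ and $s'$ is a local minimum of $Z^-$, so the end gaps of $[s,s']$ have height zero. This interval is a $\lambda$-stable source block containing the root. In the other case, $[t',t]$ is a stable target block by symmetry. ∎

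### E.3 A recursion over scales

Write $e_j=\mathbb EX_{j+1,j}$. This is the mean number of clear gaps in a block with $j$ pairs.

**Lemma 6 (Bounded mean).** *We have $\sup_je_j<\infty$. Moreover, the family $\{X_{n,m}:d\in\{0,1\}\}$ is uniformly integrable.*

*Proof.* **Step 1: long stretches.** From any height, run the walk until it has seen $\rho$ consecutive gaps with $H\ne0$. Before its first zero, it uses at most $\rho$ steps and $O(1)$ expected visits to $\{|H|\le1\}$. Each later excursion succeeds with probability at least $c/\sqrt\rho$. Truncated at $\rho$, an excursion has mean duration $O(\sqrt\rho)$ and $O(1)$ expected visits to $\{|H|\le1\}$. By Wald's identity, the whole search takes $O(\rho)$ steps and $O(\sqrt\rho)$ such visits in expectation.

Beyond the $r$-window, the $2r$-window allows at least $3r^2$ steps and $r$ visits on each side. Take $\rho=\lceil8\gamma r^2\rceil$ for a small constant $\gamma>0$, and let $r$ be large. By Markov's inequality, each side then contains a stretch of length $4\gamma r^2$ with $H\ne0$, with probability at least $7/8$ given the $r$-window.

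**Step 2: the recursion.** Let $E_r(j)$ be the event that the root is a clear gap of a $\gamma r^2$-stable block with $j$ pairs, which lies with its flanks in the $2r$-window. Sum over the block and its marked clear gap, and apply Lemma 2 to the two independent flanks. This gives
$$
\mathbb P(E_r(j))\le C\pi_je_j/r .
$$
The $2r$-window has at most $4r+1$ gaps of height zero. Their total length exceeds $\gamma r^2/2$ with probability at most $Ce^{-cr}$. Since $V_{2r}\subset V_r$, Step 1 and Lemma 5 yield
$$
\mathbb P(V_{2r})\le\frac14\mathbb P(V_r)+\frac Cr\sum_{j\le4r^2}\pi_je_j+Ce^{-cr}. \tag{5}
$$

**Step 3: bootstrap.** Put $\Phi(t)=\sum_{j\le t}\pi_je_j$, which is at least $1/2$. Iterating (5) gives $r\,\mathbb P(V_r)\le C\Phi(r^2)$ for powers of two $r$. Apply Lemma 4 with $d=1$ and the largest admissible such $r$. After enlarging $C$ to cover small $j$, we obtain
$$
e_j\le C\,\Phi(j). \tag{6}
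$$
Fact (a) gives $e_j\le C\sqrt{j+1}$, and $\pi_j\le C(j+1)^{-3/2}$. So (6) gives $e_j\le C\log(j+2)$. This makes $\Phi(\infty)$ finite, and a second use of (6) bounds $e_j$ by a constant. In particular $\mathbb E\xi<\infty$, and $r\,\mathbb P(V_r)\le C$.

**Step 4: uniform integrability.** Fix integers $i$ and $R$. Let $G_r$ be the union of $E_{r'}(j)$ over $j\le R$ and $r'\in\{r/2,\dots,r/2^i\}$. Repeat Step 2 over these $i$ scales, removing each of these events once it is determined. Only terms with $j>R$ remain in (5), so along powers of two,
$$
\limsup_{r\to\infty}\ r\,\mathbb P(V_r\setminus G_r)\le C2^{-i}+C\sum_{j>R}\pi_j. \tag{7}
$$
Take the largest admissible $r$ in Lemma 4. The simultaneous cuts that fail $G_r$ then have arbitrarily small limiting mean, once $i$ and $R$ are large.

It remains to count those that satisfy $G_r$. Lift all simultaneous cuts to one period in which they have height zero. Those satisfying $G_r$ lie in $\lambda$-stable blocks with at most $R$ pairs, where $\lambda=\gamma4^{-i}r^2\ge c_iN$.

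The left end $p$ of a stable source block is the strict minimiser of $Z^+$ on $[p-\lambda,p+\lambda]$. Distinct left ends are therefore at least $\lambda$ apart, and the same holds for target blocks. So there are at most $2(2R+1)(2L/\lambda+1)$ such cuts. This quantity has bounded second moment, which proves uniform integrability. ∎

## F The limit law and the mean

### F.1 Gluing blocks into a frame

Consider two balanced words $A$ and $B$. The word $A$ begins with a source, ends with a target, and is a rise of $Z^-$ of amplitude $a$. The word $B$ begins with a target, ends with a source, and is a fall of $Z^+$ of amplitude $b$.

Since $Z^+-Z^-$ is nondecreasing, $A$ is also a rise of $Z^+$, of amplitude $a'\ge a$. Likewise $B$ is a fall of $Z^-$, of amplitude $b'\ge b$. If $A$ and $B$ contain $t$ pairs in total, we call $(A,B)$ a *frame of size $t$* when
$$
b<a',\qquad a<b',\qquad \min(a,b)>\sqrt t .
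$$
Let $\sigma_t$ be the weight of the frames of size $t$.

**Lemma 7 (Gluing).** *Let $(A,B)$ be a frame. Let $P_0,\dots,P_d$ be source blocks and $Q$ a target block, each shorter than $\min(a,b)$. Writing $x$ for a single source, form the circular configuration*
$$
P_0\,x\,P_1\,x\cdots x\,P_d\ A\ Q\ B .
$$
*Its simultaneous cuts are exactly the clear gaps of these $d+2$ blocks. The configuration determines the frame and the blocks.*

*Proof.* Consider a two-sided word $\cdots PAQB\,P'AQB\cdots$ whose source blocks are taken from $P_0,\dots,P_d$. We claim that both ends of each source block are future minima of $Z^+$.

Measure $Z^+$ from the start of $A$. It is nonnegative on $A$ and at least $a'-|Q|>0$ on $Q$. It is at least $a'$ at the end of $Q$, and so at least $a'-b>0$ on $B$. On the next source block it is smallest at the left end. Repeating this proves the claim.

The hypotheses are invariant under reflection and under exchange of types. So the ends of source blocks are also past minima of $Z^-$. The ends of $Q$ are past maxima of $Z^+$ and future maxima of $Z^-$. By (∗), no obstruction crosses an end of a block. The words $A$ and $B$ are themselves obstructions. Hence the unobstructed gaps of height zero are exactly the clear gaps of the blocks.

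If $d=0$, this word is the periodic lift of the configuration. Over one period $Z^+$ increases and $Z^-$ decreases, so zero is the median, and Theorem 1 applies. If $d\ge1$, we have shown that $P_dAQBP_0$ is a source block whose clear gaps are those of $P_d$, $Q$ and $P_0$. Proposition 1 then applies.

Finally, $A$ and $B$ are the two longest arcs between consecutive simultaneous cuts, and their first atoms distinguish them. Proposition 1 identifies the $d$ single sources. ∎

### F.2 A typical balanced configuration is glued

**Lemma 8 (Two small blocks).** *Let $n=m$ and $\eta>0$. There is $R$ such that, for all large $n$, the following holds with probability at least $1-\eta$. The configuration is $PAQB$, where $(A,B)$ is a frame with $\min(a,b)\ge N/R$. The source block $P$ and the target block $Q$ each have at most $R$ pairs and length at most $R$.*

*Proof.* **Step 1: macroscopic estimates.** The heights seen from the root, divided by $\sqrt N$, converge to a Brownian bridge. By the law of large numbers, the limit is the same whether time is measured by gap count or by length. A continuous function on $[0,1]$ has a unique median, and medians are continuous under uniform convergence to such a function. Hence the count median and the length median differ by $o(\sqrt N)$ in probability.

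Normalise the length median to zero. Let $D^+>0$ and $-D^-<0$ be the increments of $Z^+$ and $Z^-$ over one period. Given the types, the period increment at any fixed level is a signed sum of $N$ exponentials, so it has density at most $C/\sqrt N$. The count median depends only on the types. A union bound over the $o(\sqrt N)$ levels near it gives
$$
\min(D^+,D^-)\to\infty\quad\text{in probability.} \tag{8}
$$

Let $B=[y,x]$ be a fall of $Z^+$ of largest amplitude $b$. Then $b$ is at least the length of any interval on which $H<0$. The median of a Brownian bridge almost surely exceeds its minimum. So $b/N$ is bounded away from zero in probability. By (a), the total length $U_0$ at height zero is $O(\sqrt N)$ in probability.

**Step 2: the decomposition.** By maximality of $b$, the point $x$ is a future minimum and $y$ is a past maximum of $Z^+$. Since $D^+>0$, we have $x<y+L$, and $[x,y+L]$ is a rise of $Z^+$ of amplitude $b+D^+$.

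Let $x'$ minimise $Z^-$ on $[x,y+L]$, and let $y'$ maximise $Z^-$ on $[x',y+L]$. Then
$$
a:=Z^-(y')-Z^-(x')\ge b-2U_0 .
$$
The end gaps of $[x,y+L]$ have height zero. So when $a>0$, we have $x<x'<y'<y+L$. Then $P=[x,x']$ is a source block, $A=[x',y']$ is a rise of $Z^-$, and $Q=[y',y+L]$ is a target block.

**Step 3: the blocks are small.** Fix $\varepsilon>0$ and put $M=\lfloor\varepsilon N/2\rfloor$. Let $\mathcal G$ be the event that $a,b\ge3\varepsilon N$ and that any $M$ consecutive gaps have length at most $\varepsilon N$. For small $\varepsilon$ and large $N$, its probability is close to one. We claim that for any set $\mathcal S$ of source blocks,
$$
\mathbb P(\mathcal G,\ P\in\mathcal S)\le C_\varepsilon\operatorname{weight}(\mathcal S)+o(1). \tag{9}
$$

Root the configuration at the first gap of $P$, and work in the free model. Reveal a block in $\mathcal S$ with $j$ pairs. On $\mathcal G$, both $A$ and $B$ have more than $2M$ gaps, so we may assume $2j+1+4M\le N$.

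Explore outward on each side for $M$ gaps or $\lfloor\sqrt N\rfloor$ cycles, whichever comes first. On the left, cycles are those of $-H$ read backwards. On $\mathcal G$, the explorations stay inside $A$ and $B$. So $Z^-$ on the right and $Z^+$ on the left must stay above their initial values. By Lemma 2, these two independent events each have probability at most $C_\varepsilon N^{-1/4}$.

Each cycle spends an exponential length of mean $2$ at height zero. So, except with probability $Ce^{-c\sqrt N}$, the two explorations spend at most $8\sqrt N$ there.

The unexplored walk has $T\ge M$ steps and a prescribed endpoint. On $\mathcal G$ it has $U_\pm\ge2\varepsilon N$, and zero must be a median of the whole circle. By Lemma 3, this has conditional probability at most $C_\varepsilon N^{-1}(1+\ell(P)/\sqrt N)$, where $\ell(P)$ is the length of $P$ at height zero.

Now apply (4). The powers of $N$ cancel, since $N^{3/2}\cdot N^{-1/2}\cdot N^{-1}=1$. By (a), the left side of (9) is at most
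$$
C_\varepsilon\operatorname{weight}(\mathcal S)+\frac{C_\varepsilon}{\sqrt N}\sum_{j\le N}\pi_j\sqrt{j+1}+o(1).
$$
This proves (9). The same argument applies to $Q$. Since weight is a probability measure on blocks, the lengths and numbers of pairs of $P$ and $Q$ are tight.

**Step 4: the frame conditions.** Adding increments over one period gives
$$
a'-b\ge D^+-|P|-|Q|,\qquad b'-a\ge D^--|P|-|Q| .
$$
By (8) and Step 3, both are positive with probability tending to one. ∎

### F.3 Counting frames

*Proof of Theorem 3.* Put $\omega_t=\sigma_t/w_{t,t}$ for $t\ge1$, and $\omega_t=0$ otherwise. By Stirling's formula, $w_{m+d,m}$ and $w_{m-j,m-j}$ are both asymptotic to $w_{m,m}$ for fixed $d$ and $j$.

Apply Lemma 7 with $d=0$. Gluing is injective, and its length restriction excludes blocks of total weight $o(1)$. So for every $R$,
$$
\limsup_{n\to\infty}\sum_{j\le R}(\pi*\pi)_j\,\omega_{n-j}\le1 .
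$$
In particular $\omega$ is bounded. By Lemma 8, the lower limit of the same sum tends to $1$ as $R\to\infty$. Hence $(\pi*\pi*\omega)_n\to1$.

By (2), the convolution inverse of $\pi*\pi$ has generating function $(1+\sqrt{1-z})^2$. Its coefficients are absolutely summable and sum to one. Dominated convergence gives
$$
\omega_n\to1. \tag{10}
$$

Now fix any $d\ge0$. Prescribe numbers of pairs $j_1,\dots,j_{d+2}$ and numbers of clear gaps $c_1,\dots,c_{d+2}$. By Lemma 7, the probability that the configuration is glued from blocks with these data is
$$
\Big(\prod_{i=1}^{d+2}\mathbb P(J=j_i,\ \xi=c_i)+o(1)\Big)\frac{\sigma_{m-\sum_i j_i}}{w_{m+d,m}} .
$$
By (10), the last factor tends to one. On this event $X_{m+d,m}=\sum_ic_i$. Different data give disjoint events, and their limiting probabilities sum to one. This proves the convergence in law.

The two probabilities in the theorem follow from $\xi\ge1$ and $\mathbb P(\xi=1)=1/2$. The statement about the two arcs follows from Lemmas 7 and 8. ∎

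*Proof of Theorem 2.* Lemma 6 gives $\mathbb E\xi<\infty$, so $\kappa$ is continuous. By (2), the numbers $(1+\delta)(1-\delta^2)^j\pi_j$ sum to one, so $\kappa\ge1$. By passing to subsequences, it suffices to treat two cases.

First let $d$ be fixed. For $d\ge1$, Proposition 1 writes $X_{n,m}$ as a sum of $d$ variables, each distributed as a mixture of the laws of $X_{j+1,j}$. Lemma 6 thus gives uniform integrability for every fixed $d\ge0$. Theorem 3 then gives $\mathbb EX_{n,m}\to(d+2)\kappa(0)$.

Now let $d\to\infty$ with $d/N\to\delta$. By (3), a uniformly chosen block has $j$ pairs with probability
$$
\pi_j\,\frac{(d-1)\,w_{n-j-1,m-j}}{d\,w_{n,m}}\ \longrightarrow\ \pi_j(1+\delta)^{j+1}(1-\delta)^j ,
$$
where the left side is read as zero if $j>m$. The limits sum to one, so the convergence holds in total variation. Since $e_j$ is bounded, $\mathbb EX_{n,m}/d\to\kappa(\delta)$. ∎

## G The full-mass rules

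*Proof of Theorem 4.* **The size of $\Theta_K$.** The bound on the mean is fact (a).

For the lower tail, fix $k\le\sqrt N$. By (4), $k\,\mathbb P(|\Theta_K|=k)$ is at most $CN^{3/2}$ times the free probability of the following event: the $k$-th return to zero occurs at step $N$, and $|U_+-U_-|\le U_0$.

Condition on the signs of the $k$ excursions. The numbers of gaps above and below zero are then independent first-passage times over at most $k$ levels, and they must sum to $N-k$. Up to probability $Ce^{-cN}$, the median condition forces both to be at least $N/4$. By (b) and (c), the free probability is at most
$$
C(kN^{-3/2})^2\,\mathbb EU_0=Ck^3N^{-3}.
$$
So $\mathbb P(|\Theta_K|=k)\le Ck^2N^{-3/2}$, and summing over $k\le\eta\sqrt N$ gives the stated bound.

The variable $X_{n,n}$ is tight and at least one. The claims about the ratio and the uniformly chosen cut follow.

**The first cut.** The origin is a uniform point relative to the configuration. The rule returns $\theta$ exactly when the origin lies between the left end of the previous gap of $\Theta_K$ and the left end of $\theta$.

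Fix $0<\eta<1/20$ and a power of two $r$ with $\eta N/4<r^2\le\eta N$. With probability tending to one, any $r^2$ consecutive gaps have length at most $2\eta L$. So the simultaneous cuts whose predecessor in $\Theta_K$ is within $r^2$ gaps contribute at most $2\eta\,\mathbb EX_{n,n}+o(1)$ to the probability of success.

The window of any other simultaneous cut satisfies $V_r\cap D_r$. Here $D_r$ is the event that the window has no gap of height zero to the left of the root. We have $\mathbb P(D_r)\le C/r+2^{1-r}$.

Take $G_r$ as in (7). On $G_r\cap D_r$, the root is the first gap of its stable block. A flank of length at least $\gamma4^{-i}r^2$ then begins within $2R+1$ atoms to its right. This last event is independent of $D_r$, and by Lemma 2 its probability tends to zero. Hence $\mathbb P(G_r\cap D_r)=o(1/r)$.

Letting $i,R\to\infty$ in (7) gives $\mathbb P(V_r\cap D_r)=o(1/r)$. By Lemma 4, the expected number of such cuts tends to zero. The probability of success is therefore at most $C\eta+o(1)$, and $\eta$ is arbitrary. ∎
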